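# Pinning the Spins: A Sharp Temperature Threshold for the Sign Problem at Large Spin

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo estimators of the partition function $\mathcal Z=\mathrm{tr}(e^{-\beta H})$ of a frustrated magnet lose their signal to cancellations as the temperature falls. We determine where this becomes unavoidable at large spin. We consider $n$ spins of size $S=n^k$, with arbitrary two-body couplings of magnitude at most $1$ and fields of magnitude at most $S$, at temperature $S^\gamma$. Here $k$ is a sufficiently large constant depending on $\gamma$. For $\gamma>2/3$ we give explicit nonnegative weights, computable in polynomial time, whose sum equals $\mathcal Z$ up to relative error $1/n$. For $\gamma<2/3$, approximating $\mathcal Z$ is QMA-hard, so no such weights exist unless $\mathrm{QMA}\subseteq\mathrm{AM}$. The positive result removes signs but does not give fast sampling: the problem is NP-hard for every $\gamma<2$. We also prove QMA-hardness at every fixed temperature for $N$ qubits with worst-case two-body couplings of magnitude at most $N^{-\alpha}$, for any $\alpha<2/3$.

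## 1 Introduction

The partition function of a quantum spin system is the trace of an exponentially large matrix. Monte Carlo methods avoid storing the matrix by writing $\mathcal Z$ as a sum of easily computed weights. Dubey, Sehanobish and Choromanski [1] do this with random walks, obtaining an unbiased estimator that uses polynomial memory. Their weights carry signs, and on frustrated models they observe a variance that rises sharply with $\beta$.

This raises a question that no single estimator can settle: below what temperature does *every* efficiently computable expansion of $\mathcal Z$ need negative weights? We answer it for large spins. Such systems have two familiar temperature scales, the classical ordering scale $S^2$ and the spin-wave scale $S$. The threshold lies below both, at $S^{2/3}$.

**Setting and Models.** Let $\mathbf S$ list the $3n$ components of $n$ spin-$S$ operators $\mathbf S_1,\dots,\mathbf S_n$. We study
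$$H=h\cdot\mathbf S+\tfrac12\,\mathbf S\cdot J\mathbf S,\qquad |J_{ij}|\le1,\quad |h_i|\le S,\tag{1}$$
with $h$ real and $J$ real symmetric. This includes spin-$S$ transverse-field Ising, spin-glass and XXZ models with bounded couplings on any graph.

A family of instances has a *sign-free representation with error $\epsilon$* if there are dyadic rationals $w(y)\ge0$, indexed by bit strings of polynomial length, such that $|\sum_yw(y)-\mathcal Z|\le\epsilon\mathcal Z$. Each $w(y)$ must be computable in time polynomial in $n$, $S$ and the input length. No basis or type of expansion is prescribed.

**Contributions.** Fix a rational $\gamma>0$ and a sufficiently large integer $k=k(\gamma)$. Let $S=n^k$ and $\beta=S^{-\gamma}$.

- **No sign problem above the threshold.** For $\gamma>2/3$, the family (1) has a sign-free representation with error $1/n$ (Theorem 3.1). Hence $\mathcal Z$ can be approximated in randomized polynomial time with an NP oracle [2].
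- **An incurable sign problem below it.** For $\gamma<2/3$, approximating $\mathcal Z$ within a factor $2$ is QMA-hard. A sign-free representation with error $1/3$ would imply $\mathrm{QMA}\subseteq\mathrm{AM}$ (Theorem 4.2).
- **Hardness for weakly coupled qubits.** At every fixed temperature, the problem is QMA-hard for $N$ qubits with two-body couplings at most $N^{-\alpha}$, $\alpha<2/3$ (Corollary 4.3). This range includes the Sherrington–Kirkpatrick scale $\alpha=1/2$, for worst-case couplings.

The classical threshold is elementary. For $\gamma>2$ we have $\beta\|H\|\to0$, so $\mathcal Z\sim(2S+1)^n$. For $\gamma<2$, approximating $\mathcal Z$ for $H=\sum_{ab\in E}S_a^zS_b^z$ determines the maximum cut of the graph. Thus the range $2/3<\gamma<2$ has the complexity of classical approximate counting.

**Organization.** Section 2 reviews earlier work. Section 3 constructs the weights, and Section 4 proves hardness. Supporting proofs are in Appendices A and B, and limitations are in Appendix C.

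## 2 Related Work

**The sign problem.** Troyer and Wiese [3] showed that an efficient general simulation method would solve NP-hard problems. Their argument does not exclude nonnegative weights that are hard to sample. Finding a local basis that removes signs is also NP-hard [4]. We use the basis-independent obstruction behind the containment of stoquastic ground energies in AM [5]. Bravyi et al. [6] emphasize that Stockmeyer's approximate counting [2] has no known extension to general quantum partition functions.

**Algorithms and hardness.** High-temperature Gibbs states are mixtures of product states [7]. Vuong [8] located a threshold between efficient approximation and NP-hardness for the transverse-field Ising model, which has no sign problem. Guo et al. [9] use signed sums to obtain subexponential time and polynomial space at fixed temperature and extensive interaction strength. Cao and Nagaj [10] build strong interactions from many weak couplings. To our knowledge, no earlier work locates a temperature exponent separating sign-free from QMA-hard partition functions.

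**Large-spin limits.** Lieb's coherent-state bounds [11] are the closest earlier positive result. They determine $\mathcal Z$ within a factor $\exp(O(n^2\beta S))$, which gives a sign-free representation for $\gamma>1$. At $\gamma=1$,  a spin-wave formula for the free energy is known for the Heisenberg ferromagnet [12]. Deleporte [13] treats low-energy spectra under geometric assumptions on the classical minima. We make no assumption on the minima. Locally harmonic classical weights have long been used as approximations [14, 15]. The scale $S^{2/3}$ is the known gap of a critical collective-spin model [16].

**Borrowed techniques.** Pinning by random fields is in the spirit of stochastic localization [17]. We use the Holstein–Primakoff representation [18] and localization in the number of excitations, as in [19]. Controlling third derivatives by positivity and a fourth-derivative bound is familiar from Fefferman and Phong [20].

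## 3 Pinning the Spins

The construction has three steps. A weak field of random direction on each spin barely changes the normalized average of $\mathcal Z$. For typical directions, the pinned system sits near a stable classical minimum. Near such a minimum, spin-wave theory is accurate.

Given $\epsilon\in(0,1)$ and a large absolute constant $C_0$, put
$$\nu=\frac{C_0\,n\log(2S+1)}{\epsilon},\qquad \Lambda=\max(1,\beta S),\qquad \eta=\sqrt{\Lambda^3/S},\qquad \tau=\frac1{\nu^3\Lambda}.$$
We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le\nu^{O(1)}Y$. Exponents in a conclusion depend only on exponents in its hypotheses. We assume $\eta\le\nu^{-C}$, with the absolute constant $C$ chosen last. Every error $\tilde O(\eta)$ is then as small a power of $1/\nu$ as we need.

### 3.1 The Pinned Spin-Wave Weight

For unit vectors $\Omega=(\Omega_1,\dots,\Omega_n)$, define
$$N_\Omega=\sum_a(S-\Omega_a\cdot\mathbf S_a),\qquad Z_t(\Omega)=\mathrm{tr}\,e^{-\beta H-tN_\Omega},\qquad \zeta(t)=\frac1{2S+1}\sum_{j=0}^{2S}e^{-tj}.$$
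The pinned Hamiltonian is $H_\Omega=\beta H+\tau N_\Omega$. Its classical energy $E_\Omega(m)$, for unit vectors $m=(m_1,\dots,m_n)$, is obtained by replacing $\mathbf S$ with $Sm$. Averages over $\Omega$ or $m$ use the uniform measure.

Given a center $m$, choose right-handed frames $(e_a,e'_a,m_a)$ and write
$$\mathbf S_a=(S-\hat n_a)m_a+\sqrt S\,(Y_ae_a+Y'_ae'_a).$$
Let $Y$ list the $2n$ transverse operators. Substitution gives exactly
$$H_\Omega=E_\Omega(m)+g\cdot Y+f\cdot\hat n+\tfrac12Y\cdot KY+\tfrac12\sum_a\{\hat n_a,(BY)_a\}+\tfrac12\hat n\cdot K'\hat n.\tag{2}$$
Here $f,K\lesssim\Lambda$, $B\lesssim\Lambda/\sqrt S$ and $K'\lesssim\Lambda/S$. The vector $g$ vanishes exactly when $m$ is a critical point of $E_\Omega$. Put
$$G=K+\mathrm{diag}(f_1,f_1,\dots,f_n,f_n),\qquad c(u)=\tfrac12\sum_a|u_a|^2(Bu)_a,$$
where $u=(u_a)$ and each $u_a\in\mathbb R^2$ is tangent at $m_a$.

For $|u|\le\sqrt S$, let $m_a(u)=\sqrt{1-|u_a|^2/S}\;m_a+u_a/\sqrt S$. Replacing $Y$ by $u$ and $\hat n_a$ by its classical value $|u_a|^2/2+O(|u_a|^4/S)$ gives
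$$E_\Omega(m(u))=E_\Omega(m)+g\cdot u+\tfrac12u\cdot Gu+c(u)+\tilde O(\Lambda|u|^4/S).\tag{3}$$

Let $\xi=(x_a,p_a)_a$ be the coordinates of $n$ oscillators, with $[\xi_j,\xi_l]=i\Theta_{jl}$. The spin-wave Hamiltonian is
$$H_{\rm sw}=E_\Omega(m)-\tfrac12\sum_af_a+\tfrac12\xi\cdot G\xi .$$
If $G\succ0$, its frequencies $\omega_1,\dots,\omega_n$ are the positive eigenvalues of $\Gamma=iG^{1/2}\Theta G^{1/2}$, and
$$Z_{\rm sw}(\Omega,m)=\mathrm{tr}\,e^{-H_{\rm sw}}=e^{-E_\Omega(m)+\frac12\sum_af_a}\prod_{r}\frac1{2\sinh(\omega_r/2)}.$$

In an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_i$, let $c_{ijl}$ be the symmetric coefficient tensor of $c$. Set
$$\chi=\sum_{i,j,l}\frac{c_{ijl}^2}{\lambda_i+\lambda_j+\lambda_l}.$$
We call $(\Omega,m)$ *stable* if $G\succeq\tau/1024$ and $\chi\lesssim\Lambda/S$.

---
**Algorithm 1** Pinned Spin-Wave Weight

**Objective:** Compute $w(m)\ge0$ for a classical configuration $m$.

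1. Let $v_a$ be the spherical gradient in $m_a$ of $\beta S\,h\cdot m+\frac12\beta S^2m\cdot Jm$, divided by $\tau S$.
2. **if** $S|v|^2>\nu^{C_1}\Lambda$ **then return** $0$.
3. Set $\Omega_a=v_a+\sqrt{1-|v_a|^2}\,m_a$. This makes $m$ a critical point of $E_\Omega$.
4. **if** $G\not\succeq\tau/512$ **or** $\chi>\nu^{C_1}\Lambda/S$ **then return** $0$.
5. **return** $w(m)=\zeta(\tau)^{-n}\,Z_{\rm sw}(\Omega,m)\,\det(G/\tau)\big/\prod_a(\Omega_a\cdot m_a)$.

---

**Theorem 3.1 (Sign-Free Representation).** *There are absolute constants $C_0,C_1,C$ such that, for every $H$ of the form (1) with $\eta\le\nu^{-C}$,*
$$|\mathbb E_m\,w(m)-\mathcal Z|\le\tfrac\epsilon2\,\mathcal Z .$$
*Moreover, these instances have a sign-free representation with error $\epsilon$.*

For $\beta=S^{-\gamma}$ we have $\eta^2=\max(S^{-1},S^{2-3\gamma})$. So the hypothesis holds with $\epsilon=1/n$ when $\gamma>2/3$ and $k,n$ are large.

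### 3.2 Correctness

The following three statements are proved in Appendix A.

**Lemma 3.2 (Random Fields).** *For $0<t\le1$ and $S\ge1$,*
$$e^{-O(n^2t\Lambda)}\mathcal Z\le\zeta(t)^{-n}\,\mathbb E_\Omega Z_t(\Omega)\le\mathcal Z .$$

**Proposition 3.3 (Spin-Wave Formula).** *Let $(\Omega,m)$ be stable with $g=0$.*

*(a) $Z_{\rm sw}(\Omega,m)\le e^{O(1/\nu)}Z_\tau(\Omega)$.*

*(b) If $\langle N_m\rangle\lesssim\Lambda$ in the Gibbs state of $H_\Omega$, then $Z_\tau(\Omega)\le e^{O(1/\nu)}Z_{\rm sw}(\Omega,m)$.*

*(c) $E_\Omega$ has no other critical point $m'$ with $S|m'-m|^2\lesssim\Lambda$.*

Call $\Omega$ *typical* if $Z_{\tau/2}(\Omega)\le e^\nu Z_\tau(\Omega)$.

**Proposition 3.4 (Automatic Stability).** *For every typical $\Omega$ there is an $m$ such that $(\Omega,m)$ is stable, $g=0$, $S|m-\Omega|^2\lesssim\Lambda$, and $\langle N_m\rangle\lesssim\Lambda$ in the Gibbs state of $H_\Omega$. At this point $G\succeq\tau/512$. All exponents are absolute.*

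*Proof of Theorem 3.1.* Choose $C_1$ so that the points supplied by Proposition 3.4 pass the tests of Algorithm 1. Let $\mathcal A$ be the set of all $m$ that pass. By Proposition 3.3(c), the map $m\mapsto\Omega(m)$ is injective on $\mathcal A$.

By (3), the Hessian of $E_\Omega$ at its critical point $m$ is $SG$. Differentiating the critical-point equation gives $SG\,dm=\tau S\,(d\Omega)^\perp$, where $\perp$ denotes projection onto the tangent planes at $m$. This projection has determinant $\prod_a\Omega_a\cdot m_a$. So the Jacobian of the map is $\det(G/\tau)/\prod_a\Omega_a\cdot m_a$, and
$$\mathbb E_mw(m)=\zeta(\tau)^{-n}\,\mathbb E_\Omega\big[Z_{\rm sw}(\Omega,m(\Omega))\,\mathbb I[\Omega\in\Omega(\mathcal A)]\big].$$
Proposition 3.3(a) and Lemma 3.2 bound this above by $e^{O(1/\nu)}\mathcal Z$.

For the lower bound, note that $\zeta(\tau/2)\le2\zeta(\tau)$. By Lemma 3.2 at $t=\tau/2$, atypical directions contribute at most $2^ne^{-\nu}\mathcal Z$ to $\zeta(\tau)^{-n}\mathbb EZ_\tau$. Every typical direction lies in $\Omega(\mathcal A)$, and Proposition 3.3(b) applies to it. Lemma 3.2 at $t=\tau$ therefore gives $\mathbb E w\ge(1-O(1/\nu))\mathcal Z$. A large $C_0$ makes the relative error at most $\epsilon/2$.

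To discretize, replace each of the three tests by a piecewise linear cutoff. The cutoff equals $1$ when the test passes and $0$ when it fails by a factor $2$. Both bounds survive, since Proposition 3.3 covers the relaxed tests. The resulting weight does not depend on the frames and has Lipschitz constant at most $2^{\mathrm{poly}(n,S)}$. Also $\mathcal Z\ge2^{-\mathrm{poly}(n,S)}$. A grid with polynomially many bits per coordinate therefore suffices. Each weight is computed by standard linear algebra at polynomial precision. ∎

## 4 Below the Threshold

### 4.1 A Qubit from Two Large Spins

For one spin define
$$X=S^{-2/3}S^x,\qquad P=S^{-1/3}S^y,\qquad V=2S^{-1/3}(S-S^z).$$
For two spins, a fixed small $\kappa>0$ and a bounded real parameter $s$, let
$$A_S(s)=P_1^2+P_2^2+(V_1+V_2)+\kappa(V_1+V_2)^2-s(X_1P_2-X_2P_1).$$
Up to an additive constant and a bounded factor, $S^{2/3}A_S(s)$ has the form (1). From $(S^x)^2\preceq S(S+1)-(S^z)^2$ and Cauchy–Schwarz,
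$$X^2\preceq V+1,\qquad A_S(s)\succeq\tfrac12(P_1^2+P_2^2)+\tfrac\kappa2(V_1^2+V_2^2)-O(1).\tag{4}$$

**Lemma 4.1.** *For all large $S$ there are bounded numbers $s,e_0$ such that $A=A_S(s)-e_0$ is positive semidefinite, has a two-dimensional kernel, and has spectral gap bounded below by a positive constant. There are bounded real combinations $O^x,O^y$ of $X_1,X_2$ whose compressions to the kernel are the Pauli matrices $\sigma^x,\sigma^y$. These data can be found, with the stated properties holding to any inverse-polynomial accuracy, in time $\mathrm{poly}(S)$. (Proof in Appendix B.)*

**Theorem 4.2 (Hardness).** *Fix $\gamma<2/3$ and an integer $k\ge1$. For $S=n^k$ and $\beta=S^{-\gamma}$, approximating $\mathcal Z$ within a factor $2$ for the family (1) is QMA-hard. A sign-free representation with error $1/3$ implies $\mathrm{QMA}\subseteq\mathrm{AM}$.*

*Proof.* Let $H_{XY}=\sum_{i<j\le q}\alpha_{ij}(\sigma^x_i\sigma^x_j+\sigma^y_i\sigma^y_j)$, with real $|\alpha_{ij}|\le1$. Deciding whether its least eigenvalue $\lambda$ is at most $a$ or at least $a+1/p(q)$ is QMA-complete for a suitable polynomial $p$ [21]. Since $H_{XY}$ is traceless, $\lambda\le0$.

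Take $q$ copies of Lemma 4.1 and put
$$A_0=\sum_iA_i,\qquad W=\sum_{i<j}\alpha_{ij}(O_i^xO_j^x+O_i^yO_j^y).$$
By (4), $\pm W\preceq O(q^2)(A_0+1)$. Split a unit vector as $\psi_0+\psi_1$, with $\psi_0\in\ker A_0$ and $\psi_1\perp\ker A_0$. Let $r=\|(A_0+1)^{1/2}\psi_1\|$. The gap gives a constant $c_0>0$ with
$$\langle A_0+\delta W\rangle\ge\delta\lambda+c_0r^2-O(\delta q^2)(r+r^2)\ge\delta\lambda-O(\delta^2q^4)$$
whenever $\delta q^2$ is small. A vector in the kernel attains $\delta\lambda$.

Take $\delta$ to be a small constant times $1/(q^4p(q))$. Rescaling $A_0+\delta W$ by a constant times $S^{2/3}$ gives a Hamiltonian of the form (1), up to a known shift. Its ground energy $E_{\min}$ has promise gap $S^{2/3}/\mathrm{poly}(q)$.

Add $n-2q$ uncoupled spins, which multiply $\mathcal Z$ by a known factor. With that factor removed,
$$0\le\log\mathcal Z+\beta E_{\min}\le2q\log(2S+1).$$
Choose $n$ to be a polynomial in $q$ so large that $S^{2/3-\gamma}/\mathrm{poly}(q)$ dominates $q\log(2S+1)$. Then yes-instances have larger $\mathcal Z$ than no-instances by an unbounded factor. Given a sign-free representation, the Goldwasser–Sipser lower-bound protocol [22] certifies the larger value. ∎

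### 4.2 Adaptation for Qubits

**Corollary 4.3.** *Fix $\beta>0$ and $0<\alpha<2/3$. Consider $N$-qubit Hamiltonians that are sums of two-qubit Pauli terms with coefficients of magnitude at most $N^{-\alpha}$. Approximating $\mathcal Z$ within a factor $2$ for this family is QMA-hard.*

*Proof.* Start from $S^{2/3}(A_0+\delta W)$, with $S$ a large polynomial in $q$. Replace each spin by the total spin of $2S$ qubits, and add $\sum_a(S(S+1)-\mathbf S_a^2)$. A cluster of total spin $S-j_a$ pays at least $Sj_a$ for this term. The bounds (4) hold in every sector, so the remaining terms are at least $-O(qS^{2/3})$.

To remove the fields, add a reference cluster of $2S$ qubits and multiply each field by its conserved quantity $S_0^z/S$. Also add $C'q\,(S^2-(S_0^z)^2)$, with $C'$ a large constant. Up to a constant, all terms are now two-qubit terms. By time reversal it suffices to consider $S_0^z=S-j_0\ge0$. The fields then change the energy by $O(qSj_0)$, so the net penalty is at least $Sj_0$.

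There are $N=2S(2q+1)$ qubits. At most $N^j(2S+1)^{2q}$ states have total defect $j=j_0+\sum_aj_a$, and their energies are at least $Sj-O(qS^{2/3})$. The sector $j=0$ has ground energy at most $0$.

Rescale the Hamiltonian by $\Theta(N^{-\alpha}/q)$. For large $S$, the sectors with $j\ge1$ contribute an $o(1)$ fraction of $\mathcal Z$. The promise gap becomes $S^{2/3-\alpha}/\mathrm{poly}(q)$, and the proof of Theorem 4.2 applies. ∎

## 5 Conclusion

For spins of size a large power of $n$, frustration forces no sign problem at temperatures $S^\gamma$ with $\gamma>2/3$. This includes temperatures well below the spin-wave scale. For $\gamma<2/3$, quartic soft modes can encode qubits, and no efficiently computable nonnegative weights exist unless $\mathrm{QMA}\subseteq\mathrm{AM}$.

## References

[1] A. Dubey, A. Sehanobish, K. Choromanski. Walking the hypercube: Unbiased quantum partition functions without the matrix. *NeurIPS*, 2026.

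[2] L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

[3] M. Troyer, U.-J. Wiese. Computational complexity and fundamental limitations to fermionic quantum Monte Carlo simulations. *Phys. Rev. Lett.* 94, 2005.

[4] M. Marvian, D. Lidar, I. Hen. On the computational complexity of curing non-stoquastic Hamiltonians. *Nat. Commun.* 10, 2019.

[5] S. Bravyi, D. DiVincenzo, R. Oliveira, B. Terhal. The complexity of stoquastic local Hamiltonian problems. *Quantum Inf. Comput.* 8, 2008.

[6] S. Bravyi, A. Chowdhury, D. Gosset, P. Wocjan. On the complexity of quantum partition functions. arXiv:2110.15466.

[7] A. Bakshi, A. Liu, A. Moitra, E. Tang. High-temperature Gibbs states are unentangled and efficiently preparable. *FOCS*, 2024.

[8] T.-D. Vuong. A computational phase diagram for the transverse field Ising model. arXiv:2610.02079.

[9] N. Guo, B. Cheng, P. Rebentrost, F. Pan. Classical algorithms for quantum many-body systems in equilibrium. arXiv:2612.15446.

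[10] Y. Cao, D. Nagaj. Perturbative gadgets without strong interactions. *Quantum Inf. Comput.* 15, 2015.

[11] E. Lieb. The classical limit of quantum spin systems. *Commun. Math. Phys.* 31, 1973.

[12] M. Correggi, A. Giuliani. The free energy of the quantum Heisenberg ferromagnet at large spin. *J. Stat. Phys.* 149, 2012.

[13] A. Deleporte. Low-energy spectrum of Toeplitz operators with a miniwell. *Commun. Math. Phys.* 378, 2020.

[14] R. Feynman, H. Kleinert. Effective classical partition functions. *Phys. Rev. A* 34, 1986.

[15] A. Cuccoli, R. Giachetti, V. Tognetti, R. Vaia, P. Verrucchi. The effective potential and effective Hamiltonian in quantum statistical mechanics. *J. Phys.: Condens. Matter* 7, 1995.

[16] R. Botet, R. Jullien, P. Pfeuty. Size scaling for infinitely coordinated systems. *Phys. Rev. Lett.* 49, 1982.

[17] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

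[18] T. Holstein, H. Primakoff. Field dependence of the intrinsic domain magnetization of a ferromagnet. *Phys. Rev.* 58, 1940.

[19] M. Lewin, P. T. Nam, S. Serfaty, J. P. Solovej. Bogoliubov spectrum of interacting Bose gases. *Comm. Pure Appl. Math.* 68, 2015.

[20] C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. *PNAS* 75, 1978.

[21] T. Cubitt, A. Montanaro. Complexity classification of local Hamiltonian problems. *SIAM J. Comput.* 45, 2016.

[22] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

## A Proofs for Section 3

Write $\mathrm{Ent}(\rho)$ for the von Neumann entropy and $\mathcal F_{H'}(\rho)=\mathrm{tr}(\rho H')-\mathrm{Ent}(\rho)$. The Gibbs state $\rho\propto e^{-H'}$ minimizes $\mathcal F_{H'}$, with value $-\log\mathrm{tr}\,e^{-H'}$. Every state of the spins has entropy at most $\nu$.

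### A.1 Proof of Lemma 3.2

Let $M=\zeta(t)^{-n/2}e^{-tN_\Omega/2}$. By Schur's lemma on each spin, $\mathbb EM^2=I$. The Golden–Thompson inequality now gives the upper bound.

For the lower bound, let $\rho$ be the Gibbs state of $\beta H$, and write $M\rho M=p(\Omega)\rho_\Omega$ with $\rho_\Omega$ normalized. Use $\rho_\Omega$ as a trial state for $Z_t(\Omega)$, and apply Jensen's inequality with density $p$. With $\Phi(X)=\mathbb E\,MXM$ and $D$ the relative entropy, this gives
$$\log\big(\zeta(t)^{-n}\mathbb EZ_t\big)\ge-\beta\,\mathrm{tr}(\rho\,\Phi(H))-\mathbb E\,D(M\rho M\,\|\,M^2).$$
By data processing, the last expectation is at most $D(\rho\|I)=-\mathrm{Ent}(\rho)$. So the right side is at least $\log\mathcal Z-\beta\|\Phi(H)-H\|$.

It remains to bound this norm. On one spin, $\Phi$ is rotation covariant, so it multiplies tensor operators of rank $\ell$ by a scalar $\mu_\ell$. For a Hermitian operator $X$ of that rank,
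$$2(1-\mu_\ell)\|X\|_2^2=\mathbb E\|[M,X]\|_2^2 .$$
The eigenvalues $M_j$ of $M$ satisfy $|M_j-M_{j+1}|\le tM_j/2$ and $\sum_j(j+1)M_j^2\le2(2S+1)/t$. The ladder operators have matrix elements at most $\sqrt{2S(j+1)}$. Hence $\|[M,S^z]\|_2^2\le tS(2S+1)$ for every $\Omega$.

Taking $X=S^z$ and $X=(S^z)^2-S(S+1)/3$ gives $0\le1-\mu_\ell=O(t/S)$ for $\ell=1,2$. Since $H$ has $O(n^2)$ terms of norm $O(S^2)$, we get $\|\Phi(H)-H\|=O(n^2tS)$. ∎

### A.2 Three Lemmas

Fix a center $m$ and write $\hat N=N_m$. Identify each spin space with the first $2S+1$ levels of an oscillator. Then
$$\hat n_a=\tfrac12(x_a^2+p_a^2-1),\qquad Y_a+iY'_a=\sqrt{1-\hat n_a/2S}\,(x_a+ip_a).$$
On spin states, $Y_j-\xi_j$ changes $\hat N$ by one and has matrix elements $O((\hat N+1)^{3/2}/S)$.

Suppose $(\Omega,m)$ is stable. Put $\ell=G^{1/2}\xi$, so that $[\ell_j,\ell_l]=\Gamma_{jl}$. Let $\Pi$ project onto the positive eigenspaces of $\Gamma$, and set $b=\Pi\ell$. Since $\bar\Gamma=-\Gamma$,
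$$\ell_j=b_j+b_j^\dagger,\qquad H_{\rm sw}=E_0+Q,\qquad Q=\sum_jb_j^\dagger b_j,$$
where $E_0$ is the ground energy. As linear forms in $\xi$, the $b_j$ have coefficients $\lesssim\sqrt\Lambda$.

In the Gibbs state of $H_{\rm sw}$, the symmetrized covariance of $\ell$ is $(\Gamma/2)\coth(\Gamma/2)\preceq I+\Gamma^2/12$. In the ground state it is smaller. In both states, therefore,
$$\langle|\xi|^2\rangle\le\mathrm{tr}\,G^{-1}+\tfrac1{12}\mathrm{tr}\,G\lesssim\Lambda.\tag{5}$$

Stability also factors the cubic term. In the eigenbasis of $G$, let
$$q_i(u)=3\sqrt{\lambda_i}\sum_{j,l}\frac{c_{ijl}\,u_ju_l}{\lambda_i+\lambda_j+\lambda_l}.$$
The squared coefficients of $q$ sum to at most $9\chi$. By symmetry of $c_{ijl}$,
$$c(u)=G^{1/2}u\cdot q(u),\qquad\text{where $q$ has coefficients }\lesssim\sqrt{\Lambda/S}.\tag{6}$$

**Lemma A.1 (Comparison).** *If $(\Omega,m)$ is stable, then in every state of the spins*
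$$\big|\langle H_\Omega-g\cdot Y-H_{\rm sw}\rangle\big|\lesssim\eta\,\big\langle Q+1+\hat N^2/\Lambda^2\big\rangle .$$

*Proof.* In (2), drop the $K'$ term and replace $Y$ by $\xi$ in the $K$ and $B$ terms. The difference is a sum of $\mathrm{poly}(n)$ operators with boundedly many nonzero entries per row and column in the number basis. Since $\hat N\le2nS$, these entries are $\lesssim(\Lambda/S)(\hat N+1)^2$. The error is therefore $\lesssim\eta^2\langle1+\hat N^2/\Lambda^2\rangle$.

What remains is $\frac12\sum_a\{\hat n_a,(B\xi)_a\}$. This is the symmetrically ordered operator $c(\xi)$ minus $\frac12\sum_a(B\xi)_a$. By (6), with each $q_j$ symmetrically ordered,
$$c(\xi)=\tfrac12\sum_j\{\ell_j,q_j\}=\sum_j\Big(q_jb_j+b_j^\dagger q_j+\tfrac12[b_j,q_j]+\tfrac12[q_j,b_j^\dagger]\Big).$$
By Cauchy–Schwarz, the first two terms contribute at most $\eta\langle Q\rangle+\eta^{-1}\sum_j\langle q_j^2\rangle$ in absolute value. Here $\langle q_j^2\rangle\lesssim(\Lambda/S)\langle(\hat N+1)^2\rangle$, which suffices.

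The commutators and $B\xi$ are linear in $\xi$, with coefficients $\lesssim\Lambda/\sqrt S$. Their expectations are $\lesssim\eta\,\langle(\hat N+1)/\Lambda\rangle^{1/2}$. ∎

**Lemma A.2 (Truncation).** *Let $H'$ be either $H_\Omega$ with $|g|\lesssim\Lambda^{3/2}$, or $H_{\rm sw}$ with $(\Omega,m)$ stable. Suppose its Gibbs state $\rho$ has $\langle\hat N\rangle\lesssim\Lambda$. Then there are $L\lesssim\Lambda$ and a state $\rho_0$ supported on $\hat N\le L$ with $\mathcal F_{H'}(\rho_0)\le\mathcal F_{H'}(\rho)+O(1/\nu)$.*

*Proof.* The block of $H'$ between $\hat N=j$ and $\hat N=j'>j$ vanishes for $j'>j+2$. Otherwise it has norm $\lesssim\Lambda(\Lambda+j)$.

Let $\theta(j)$ equal $0$ for $j\le L/2$ and $\pi/2$ for $j\ge L$, and be linear in between. Measure $\rho$ with the operators $\cos\theta(\hat N)$ and $\sin\theta(\hat N)$. This produces states $\rho_0,\rho_1$ with probabilities $1-p,p$, where $p\lesssim\Lambda/L$.

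The measurement multiplies each block by $\cos(\theta(j)-\theta(j'))$, so it changes the mean energy by $\lesssim\Lambda/L$ when $L\ge\Lambda$. It is unital, so
$$\mathrm{Ent}(\rho)\le h_2(p)+(1-p)\,\mathrm{Ent}(\rho_0)+p\,\mathrm{Ent}(\rho_1),$$
where $h_2$ is the binary entropy. Since $\mathcal F_{H'}(\rho_1)\ge\mathcal F_{H'}(\rho)$,
$$(1-p)\big(\mathcal F_{H'}(\rho_0)-\mathcal F_{H'}(\rho)\big)\le h_2(p)+\tilde O(\Lambda/L).$$
The hidden exponents do not depend on $L$. Take $L/\Lambda$ to be a large power of $\nu$. ∎

**Lemma A.3 (Positivity Implies Stability).** *Let $\kappa\ge\tau/512$, $0<a\lesssim1$ and $0<\mu\lesssim\Lambda/S$. Suppose that for some vector $g'$,*
$$g'\cdot u+\tfrac12u\cdot Gu+c(u)\ge\kappa|u|^2-a-\mu|u|^4\qquad(|u|\le\sqrt S).$$
*Then $G\succeq\kappa$ and $\chi\lesssim\Lambda/S$.*

*Proof.* Enlarge $\mu$ so that $\mu\ge4\|G\|/S$. We have $a\mu\le\kappa^2/16$, because $a\mu\lesssim\eta^2/\Lambda^2$. Fix a unit vector $e$, and put $\lambda=e\cdot Ge$ and $o(t)=t\,g'\cdot e+t^3c(e)$.

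Adding the hypotheses at $u=\pm te$, with $t^2=4a/\kappa$, gives $\lambda\ge\kappa$. The hypotheses also give $|o(t)|\le\lambda t^2/2+a+\mu t^4$. Hence
$$6t^3|c(e)|=|o(2t)-2o(t)|\le3\lambda t^2+3a+18\mu t^4 .$$
Taking $t^2=\lambda/\mu\le S/4$ yields $|c(e)|\le4\sqrt{\mu\lambda}$. Polarizing on the span of three eigenvectors of $G$ gives $c_{ijl}^2=O(\mu\max(\lambda_i,\lambda_j,\lambda_l))$. So $\chi=O(n^3\mu)$. ∎

### A.3 Proof of Proposition 3.3

Any state supported on $\hat N\le L$, with $L\lesssim\Lambda$, is a state of the spins. In such a state, Lemma A.1 gives
$$|\langle H_\Omega-H_{\rm sw}\rangle|\lesssim\eta\langle Q+1\rangle.\tag{7}$$

(a) By (5), Lemma A.2 applies to $H_{\rm sw}$. The resulting state has free energy at most $E_0+O(1)$ and entropy at most $\nu$. Thus $\langle Q\rangle=O(\nu)$. By (7), using it as a trial state for $H_\Omega$ gives $-\log Z_\tau\le-\log Z_{\rm sw}+O(1/\nu)$.

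(b) Apply Lemma A.2 to $H_\Omega$. By (a), the resulting state has energy at most $E_0+O(\nu)$. Then (7) gives $\langle Q\rangle=O(\nu)$. Using this state as a trial state for $H_{\rm sw}$ gives the reverse inequality.

(c) Write $m'=m(u)$, with $0<|u|^2\lesssim\Lambda$. The expansion (3) may be differentiated radially in this range:
$$\frac{d}{dt}E_\Omega(m(tu))\Big|_{t=1}=u\cdot Gu+3c(u)+\tilde O(\Lambda|u|^4/S).$$
Since $|u|\lesssim\sqrt\Lambda\,|G^{1/2}u|$, we have $\sqrt{\Lambda/S}\,|u|^2\lesssim\eta|G^{1/2}u|$. By (6), the derivative equals $(1+\tilde O(\eta))\,u\cdot Gu>0$. So $m'$ is not critical. ∎

### A.4 Proof of Proposition 3.4

Let $F=-\log Z_\tau(\Omega)$, and let $\rho$ be the Gibbs state of $H_\Omega$.

**Step 1: A localized state of low energy.** Using $\rho$ as a trial state for $Z_{\tau/2}(\Omega)$ gives $\frac\tau2\langle N_\Omega\rangle_\rho\le\nu$. So $\langle N_\Omega\rangle_\rho\lesssim\Lambda$. Also $\beta H+\frac\tau2N_\Omega\succeq-\log Z_{\tau/2}(\Omega)$, so
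$$H_\Omega\succeq F-\nu+\tfrac\tau2N_\Omega.\tag{8}$$

Expand $H_\Omega$ as in (2) with center $\Omega$, and use $\langle[Y_j,H_\Omega]\rangle_\rho=0$. The commutation relations are
$$[Y_a,Y_a']=i(1-\hat n_a/S),\qquad[\hat n_a,Y_a]=-iY_a',\qquad[\hat n_a,Y_a']=iY_a .$$
The term $g\cdot Y$ contributes one component of $g$, times a factor of modulus at least $1/2$. All other terms contribute $\lesssim\Lambda^{3/2}$, by Cauchy–Schwarz and the bounds $Y_a^2+Y_a'^2\preceq2\hat n_a+1$ and $\hat n_a\preceq2S$. Hence $|g|\lesssim\Lambda^{3/2}$ at this center.

Lemma A.2 now gives a state $\rho_0$, supported on $N_\Omega\le L\lesssim\Lambda$, with
$$\langle H_\Omega\rangle_{\rho_0}\le F+O(\nu).\tag{9}$$
Let $m^0_a$ be the direction of $\langle\mathbf S_a\rangle_{\rho_0}$, a vector of length at least $S-L\ge S/2$. Then $S|m^0-\Omega|^2\lesssim\Lambda$. The operator $N_{m^0}-N_\Omega=(\Omega-m^0)\cdot\mathbf S$ has norm $\lesssim\Lambda$ when restricted to $N_\Omega\le L$.

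Take $m^0$ as the center in Steps 2 and 3. In the state $\rho_0$ we then have
$$\langle Y\rangle=0,\qquad\langle\hat N^2\rangle\lesssim\Lambda^2.\tag{10}$$

**Step 2: The pair $(\Omega,m^0)$ is stable.** Rotate each spin of $\rho_0$ by the shortest rotation $R_a$ taking $m_a^0$ to $m_a^0(u)$. Let $e(u)$ be the expectation of $H_\Omega$ in the rotated state. In that state,
$$\langle N_\Omega\rangle\ge\tfrac S4|m^0(u)-\Omega|^2\ge\tfrac18|u|^2-\tilde O(\Lambda).$$
By (8) and (9), $e(u)-e(0)\ge\tau|u|^2/16-\tilde O(1)$.

By (10), the first moments of $\mathbf S$ in $\rho_0$ differ from those of the classical vector $Sm^0$ by $\lesssim\Lambda$. The symmetrized second moments differ by $\lesssim S\Lambda$. So $e(u)-E_\Omega(m^0(u))$ is a quadratic polynomial in the entries of the $R_a$, with coefficients $\lesssim\Lambda^2$.

Each $R_a$ is affine in $u_a/\sqrt S$ up to an error $O(|u_a|^2/S)$. The difference is therefore affine in $u$, up to an error $\tilde O(\Lambda^2|u|^2/S)\le\tau|u|^2/32$. With (3), this gives the hypothesis of Lemma A.3 for $\kappa=\tau/32$. So $(\Omega,m^0)$ is stable, with $G\succeq\tau/32$.

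**Step 3: The gradient is small.** Put $z=|G^{-1/2}g|$. We show $z=O(\nu)$.

By Lemma A.1 and (10), $\langle H_\Omega\rangle_{\rho_0}\ge E_0-1$. Together with (8) and (9), this gives
$$H_\Omega\succeq E_0-O(\nu).\tag{11}$$

Choose $u$ with $u\cdot Gu=1$ and $g\cdot u=-z$. Let $\phi$ be the ground state of $H_{\rm sw}$ displaced by $u$. Then $\langle Q\rangle_\phi=1/2$. By (5) and Wick's theorem, $\langle(\hat N+1)^r\rangle_\phi\lesssim\Lambda^r$ for $r\le6$.

Let $\psi$ be the normalized projection of $\phi$ onto the spin space. The discarded part has $\hat N>2S$, so $\|(\hat N+1)(\psi-\phi)\|\lesssim\Lambda^3/S^2$. It follows that
$$\langle Q\rangle_\psi\le1,\qquad\langle\hat N^2\rangle_\psi\lesssim\Lambda^2,\qquad\langle Y\rangle_\psi=u+\tilde O(\Lambda^{3/2}/S).$$
Since $|g|\lesssim\sqrt\Lambda\,z$, Lemma A.1 gives $\langle H_\Omega\rangle_\psi\le E_0+2-z/2$. Comparing with (11) gives $z=O(\nu)$.

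**Step 4: Moving to a critical point.** By Step 3 and (6),
$$|g\cdot u|+|c(u)|\le\tfrac14u\cdot Gu+2z^2+2|q(u)|^2 .$$
Put $d(m',m'')=\sqrt S\,|m'-m''|$, and note that $|u|^2\le d(m^0(u),m^0)^2\le2|u|^2$. Then (3) gives
$$E_\Omega(m')-E_\Omega(m^0)\ge\kappa\,d(m',m^0)^2-a-\mu\,d(m',m^0)^4\tag{12}$$
whenever $d(m',m^0)^2\le S$, with $\kappa=\tau/256$, $a\lesssim1$ and $\mu\lesssim\Lambda/S$. Since $E_\Omega\lesssim\Lambda S$, enlarging $\mu$ makes (12) valid for all $m'$.

Let $m$ minimize $E_\Omega$ on the ball $d(\cdot,m^0)^2\le\kappa/(2\mu)$. By (12), $d(m,m^0)^2\le2a/\kappa\lesssim\Lambda$. As $4a\mu<\kappa^2$, the point $m$ is interior, and so it is critical.

Since $E_\Omega(m)\le E_\Omega(m^0)$, the triangle inequality turns (12) into
$$E_\Omega(m')-E_\Omega(m)\ge\tfrac\kappa2\,d(m',m)^2-\tilde O(1)-8\mu\,d(m',m)^4 .$$
By (3) with center $m$ and Lemma A.3, $(\Omega,m)$ is stable with $G\succeq\tau/512$.

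Finally, $S|m-\Omega|^2\lesssim\Lambda$. Every unit vector $y$ satisfies
$$1-m_a\cdot y\le2(1-\Omega_a\cdot y)+|m_a-\Omega_a|^2 .$$
By convexity this also holds for $y=\langle\mathbf S_a\rangle_\rho/S$. Hence $\langle N_m\rangle_\rho\le2\langle N_\Omega\rangle_\rho+S|m-\Omega|^2\lesssim\Lambda$. ∎

## B Proof of Lemma 4.1

**The limiting operator.** On $L^2(\mathbb R^2)$, with $r^2=x_1^2+x_2^2$, let
$$A_\infty(s)=p_1^2+p_2^2+r^2+\kappa r^4-s(x_1p_2-x_2p_1).$$
Its spectrum is discrete. In the sector of angular momentum $l$, the least eigenvalue is simple and equals $E_{|l|}-sl$.

For fixed $l\ge0$, first-order perturbation theory gives
$$E_l=2(l+1)+\kappa(l+1)(l+2)+o(\kappa)\qquad(\kappa\downarrow0).$$
Put $s_*=E_1-E_0=2+4\kappa+o(\kappa)$. Then $E_2-2s_*-E_0=2\kappa+o(\kappa)$.

For $l\ge3$, the bound $r^4\ge10r^2-25$ gives $E_l\ge2(l+1)\sqrt{1+10\kappa}-25\kappa$. Hence, uniformly in $l$,
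$$E_l-ls_*-E_0\ge\kappa(6l-17)-o(\kappa)(l+1).$$

Fix a small rational $\kappa$ for which these differences are all positive. Sectors with $l<0$ lie higher still. The ground space of $A_\infty(s_*)$ is then spanned by $\phi_0=R_0(r)$ and $\phi_1=R_1(r)e^{i\theta}$, with $R_0,R_1>0$ for $r>0$. These states have opposite parity. Moreover $\langle\phi_1,x_1\phi_0\rangle=d$ and $\langle\phi_1,x_2\phi_0\rangle=-id$ for some $d>0$.

**Convergence.** Embed each spin in an oscillator as in Appendix A.2, centered on the $z$-axis. Rescale $x$ by $S^{-1/6}$ and $p$ by $S^{1/6}$. Then $V=x^2+S^{-2/3}p^2-S^{-1/3}$, and on spin states
$$\|(P-p)\psi\|+S^{1/3}\|(X-x)\psi\|=O\big(S^{-5/6}\|(\hat n+1)^{3/2}\psi\|\big)=O\big(\|(V+1)\psi\|\big).$$
Also $\|x^2\psi\|=O(\|(V+1)\psi\|)$.

A Schwartz function $\phi$ has $\|\hat n^j\phi\|=O(S^{j/3})$ for each $j$. Let $\phi_S$ be its projection onto the spin space. Then $\phi_S$, $X\phi_S$, $P\phi_S$ and $V\phi_S$ converge in norm to $\phi$, $x\phi$, $p\phi$ and $x^2\phi$. So the quadratic forms converge on a form core.

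Conversely, let $s_S\to s$, and let $\psi_S$ be unit vectors with $\langle A_S(s_S)\rangle_{\psi_S}$ bounded. By (4) and the estimates above, $\|\nabla\psi_S\|$ and $\|r^2\psi_S\|$ are bounded. Along a subsequence, $\psi_S\to\psi$ and $X\psi_S\to x\psi$ in norm. Testing against the vectors $\phi_S$ shows that $P\psi_S\to p\psi$ and $V\psi_S\to x^2\psi$ weakly. Therefore
$$\liminf\,\langle A_S(s_S)\rangle_{\psi_S}\ge\langle A_\infty(s)\rangle_\psi .$$

The parity $(-1)^{\hat n_1+\hat n_2}$ commutes with all these Hamiltonians. By the min–max principle, every eigenvalue in each parity sector converges. Eigenvectors for simple limiting eigenvalues converge up to a phase.

**Tuning.** For $A_\infty(s)$ near $s_*$, the least even eigenvalue minus the least odd eigenvalue equals $s-s_*$. By continuity, for large $S$ the corresponding difference for $A_S(s)$ vanishes at some $s_S$, and $s_S\to s_*$. Let $e_0$ be the common eigenvalue. The next eigenvalue stays a constant above it.

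The operators $X_1,X_2$ reverse parity, so their compressions to the ground space are off-diagonal. Their off-diagonal entries converge to $d$ and $-id$, which are linearly independent over $\mathbb R$. Bounded real combinations therefore give $\sigma^x$ and $\sigma^y$.

All matrices have dimension $(2S+1)^2$. Bisection in a fixed interval around $s_*$, followed by diagonalization, finds the data to inverse-polynomial accuracy in time $\mathrm{poly}(S)$. ∎

## C Limitations

Theorem 3.1 requires $S$ to be a large power of $n/\epsilon$, and the power grows as $\gamma$ approaches $2/3$. It does not cover the thermodynamic limit at fixed $S$, and we have not optimized the constants. Its weights have small relative bias, whereas the signed estimator of [1] is exactly unbiased. We prove no bound on variance or mixing time. The value $\gamma=2/3$ itself is not decided.

For general qubit models we prove only hardness. Whether all two-body Hamiltonians with couplings at most $N^{-\alpha}$ have sign-free representations at fixed temperature for $2/3<\alpha<1$ is left open.
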